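# A Few Lost Votes: Subpolynomial Approximation for Temporal Liquid Democracy under Retrospective Trust, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In temporal Liquid Democracy, voters revise their approved representatives during a deliberation phase, and a delegation rule may draw on the whole history. Markakis and Papasotiropoulos showed that maximizing the electorate's satisfaction with a time-conscious and confluent rule is NP-hard, even under retrospective trust. We determine how well this optimum can be approximated in quasi-polynomial time, under retrospective trust, once a vanishing fraction of the votes may be lost. For $n$ voters, any number of rounds and arbitrary scores, we give a deterministic quasi-polynomial-time rule with ratio $n^{O(1/\log\log n)}$. Under the Exponential Time Hypothesis, no quasi-polynomial-time rule has ratio $n^{o(1/\log\log n)}$, however many votes it loses. Both bounds also apply to finding a maximum-weight time-respecting tree, not necessarily spanning, in a directed temporal graph. That problem is hard to approximate within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms, and yet it has an $n^{o(1)}$-approximation in quasi-polynomial time. Whether polynomial time suffices for this ratio remains open.

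## 1 Introduction

Liquid Democracy (LD) lets every voter either cast a ballot or pass it to somebody she trusts, who may pass it on again. A ballot that runs into a cycle or reaches an abstainer is lost. One remedy is to let voters approve and rank several representatives [3, 11]. Markakis and Papasotiropoulos [20] proposed a second one. Elections are preceded by deliberation, so a delegation rule can also use approvals from earlier rounds. They asked for rules that maximize the total satisfaction of the voters and have two properties.

**Time-Conscious Delegation Rules.** An approval given in round $t$ endorses only what the representative had declared by then. Rounds therefore cannot increase along a delegation path. Under *retrospective trust*, which we assume throughout, this is the only temporal constraint.

**Confluent Delegation Rules.** Each voter takes one action, for her own ballot and for all the ballots she receives.

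Together, the two properties create a conflict. A voter may be happiest with a representative she discovered late, while those who depend on her can use only her early declarations. The resulting problem is NP-hard. The algorithms of [20] give up one of the two properties or take time exponential in the number of delegating voters.

This leaves open how much satisfaction a faster rule can secure while keeping both properties. If no vote at all may be lost, a known reduction shows that a polynomial factor must be sacrificed (Section 2). We show that the answer changes when a vanishing fraction of the votes may be lost.

### 1.1 Contribution

Our main result is an approximation algorithm for profiles of retrospective trust, with no restriction on the network, the scores or the number of rounds (Theorem 2). In quasi-polynomial time, it loses $o(n)$ votes and comes within a factor $n^{O(1/\log\log n)}$ of the best outcome that loses none. More generally, for any $\ell$ it competes with the best outcome that loses $\ell$ votes, and loses $\ell+o(n)$.

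We prove a matching lower bound under the Exponential Time Hypothesis (ETH). It holds for Borda scores and for rules that may lose any number of votes (Theorem 1). The bounds continue to match when more time is available (Theorem 3). For inputs of size polynomial in $n$, and rules that may lose any fixed positive fraction of the votes, they are as follows.

| Running time | Achievable ratio | Impossible under ETH |
|---|---|---|
| quasi-polynomial | $n^{O(1/\log\log n)}$ | $n^{o(1/\log\log n)}$ |
| $\exp(O(2^{\log^{a}n}))$, $0<a<1$ | $2^{O(\log^{1-a}n)}$ | $2^{o(\log^{1-a}n)}$ |
| $\exp(O(n^{\varepsilon}))$, as $\varepsilon\to0$ | $2^{O(1/\varepsilon)}$ | $2^{o(1/\varepsilon)}$ |

This behaviour may be of interest beyond LD. Hardness within $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial reductions is often read as evidence of polynomial hardness. Our problem has the former, but it cannot have the latter unless NP has quasi-polynomial-time algorithms. We know of no earlier natural problem with matching bounds of the form $n^{\Theta(1/\log\log n)}$.

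The algorithm locates this threshold and is not meant for practical use. We have not optimized its constants.

### 1.2 Related Work

We begin with LD. Ranked delegations and confluence are studied in [3, 11], and bicriteria guarantees for a static delegation game in [21]. Our model and objective are those of [20], except that we allow unrepresented voters.

In temporal graphs, earliest-arrival paths form a tree that spans all reachable vertices [17]. Trees that optimize other temporal distances are studied in [4]. The *minimum*-weight spanning version is essentially Directed Steiner Tree [2, 13], whose approximability in quasi-polynomial time is polylogarithmic [12]. These guarantees do not transfer to maximization.

The closest static problem asks for a tree with leaves of maximum total weight. Its spanning version is NP-hard to approximate within $n^{1/2-\varepsilon}$ [7, 15], while its non-spanning version has a logarithmic approximation [8]. Our lower bound nests the gadget of [7, 15] over many rounds, in the tradition of self-improving graph products [9, 16]. Almost-polynomial ETH-hardness is also known for Densest $k$-Subgraph [19], against polynomial time and without a matching algorithm.

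Our algorithm borrows three ideas. Guessing separators of an optimal solution and recursing comes from recursive greedy algorithms [5, 10]. Breaking up a tree with a few short paths to the root resembles the construction of light approximate shortest-path trees [18]. Repeatedly doubling weights is the technique used by Clarkson [6]. The new difficulty is that our objective is not monotone: serving one voter can destroy the satisfaction of everybody on her path. The recursion must therefore find subproblems that cannot harm one another.

## 2 Temporal Liquid Democracy Elections with Lost Votes

We recall the model of [20]. Logarithms are to base 2.

**Elections as Temporal Graphs.** A *t-LD election* has a set $V$ of $n$ voters and $L$ rounds. It is given by a directed multigraph on $V\cup\{\triangledown\}$, in which every edge $e$ has an interval $\tau(e)$ of rounds and a weight $w(e)$.

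- A *casting* voter has a single outgoing edge, to $\triangledown$, of weight zero. It is available from the round in which she decides to vote.
- Any other edge $(v,u)$ says that $v$ approves $u$ during the given rounds.
- A non-casting voter is an *abstainer* if she approves nobody in round $L$, and is *delegating* otherwise.

The weights of a delegating voter's edges are her positive integer scores. Under *Borda scoring*, her last preference group in a round gets score 1, the group above it gets 2, and so on. We write $N\ge n$ for the length of the input.

**Resolutions.** A *resolution* is a tree $T$ directed towards $\triangledown$ that contains all casting voters and no abstainer. Each of its edges $e$ is assigned a round in $\tau(e)$, and these rounds do not increase towards $\triangledown$. Resolutions are the time-conscious and confluent outcomes under retrospective trust.

**Electorate's Satisfaction.** The *satisfaction* $w(T)$ is the total weight of the edges of $T$. The *loss* of $T$ is the number of delegating voters outside $T$.

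> **RESOLVE-DELEGATION WITH LOSSES**
>
> **Instance:** A t-LD election of retrospective trust, and an integer $\ell$ such that some resolution has loss at most $\ell$.
>
> **Goal:** Find a resolution of loss at most $\ell$ with maximum satisfaction. This maximum is denoted by $\mathrm{OPT}_\ell$.

The case $\ell=0$ is the time-conscious and confluent problem of [20]. After reversing the edges, the case $\ell=n$ asks for a maximum-weight time-respecting tree from a given root.

**Example.** The following is the reduction of [7, 15], written as a two-round election. Given a graph $\Gamma$, take one casting voter, one abstainer, and a voter for each vertex and each edge of $\Gamma$. Each vertex voter approves the casting voter, with score 1 in round 1 and score $n$ in round 2. Each edge voter approves her two endpoints in round 1, with score 1, and approves only the abstainer in round 2.

If $h$ vertex voters use round 2, the satisfaction lies between $nh$ and $n(h+1)$. All votes can be kept exactly when these $h$ vertices are independent. Independent Set is NP-hard to approximate within $|V(\Gamma)|^{1-\varepsilon}$ [23]. Hence it is NP-hard to approximate $\mathrm{OPT}_0$ within $n^{1/2-\varepsilon}$ *without losing a vote*.

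## 3 Approximability of Resolving Delegations in t-LD Elections

Missing proofs appear in the Appendix. We start with the lower bound.

Say that a deterministic rule has *ratio* $\rho(n)$ if, on every election with a resolution of loss zero, it returns a resolution of satisfaction at least $\mathrm{OPT}_0/\rho(n)$. The returned resolution may have any loss. A *budget* is a nondecreasing integer function $\beta$, computable in time polynomial in $n$, with $\beta(n)\ge\log n$ and $\beta(n^2)\le\beta(n)^2$ for large $n$. We use ETH in the form that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [14].

**Theorem 1.** *There is a constant $c>0$ such that the following hold, even for profiles of retrospective trust with Borda scores and $N=n^{O(1)}$.*

*(a) No polynomial-time rule has constant ratio, unless $\mathrm P=\mathrm{NP}$.*

*(b) For fixed $0<\varepsilon<1$, no quasi-polynomial-time rule has ratio $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial-time algorithms.*

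*(c) Assume ETH, and let $\beta$ be a budget with $\beta(n)\le n^c$ for large $n$. No rule with running time $2^{O(\beta(n))}$ has ratio $n^{c/\log\beta(n)}$.*

*Proof.* We give the construction here and analyze it in Appendix A.1. Take a graph $\Gamma$ and an integer $d\ge1$. Order the alphabet $\Sigma=V(\Gamma)\cup E(\Gamma)$ so that vertices precede edges. Let $q=|\Sigma|\ge2$ and $W=3q^d$. The voters are:

- a *gate* $g_s$ for each word $s$ of length at most $d$, where the gate $g_\emptyset$ of the empty word is casting from round 1;
- a *member* for each word of length $d$, the members being ordered lexicographically;
- enough abstainers to bring the total to $n=6q^d$, hence at least $W$ of them.

Let $Z_s$ be the set of members with prefix $s$. It is an interval of the order. For each $j\in[d]$ and each word $s$ of length $j-1$, the following approvals are given in round $j$, all with score 1.

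- For each vertex $v$, the gate $g_{sv}$ approves $g_s$. The first member of $Z_{sv}$ approves $g_{sv}$, and every other member of $Z_{sv}$ approves her predecessor.
- For each edge $e=\{u,v\}$, the gate $g_{se}$ approves the last members of $Z_{su}$ and $Z_{sv}$.

In the final round $d+1$, each member $x$ ranks $g_x$ above $W-1$ strictly ordered abstainers, so that $g_x$ has Borda score $W$. Each non-casting gate approves one abstainer in that round. ∎

We now turn to our main result. The parameter $b$ governs the running time, and $\lambda$ is the number of additional votes that may be lost.

**Theorem 2.** *Given an instance of* RESOLVE-DELEGATION WITH LOSSES *(so, a profile of retrospective trust) and integers $2^{14}\le b\le n$ and $1\le\lambda\le n$, Procedure 3 runs in time $N^{O(b\log^3 n)}$. It returns a resolution of loss at most $\ell+\lambda$ and satisfaction at least*
$$\frac{\lambda}{n}\cdot n^{-66/\log b}\cdot\mathrm{OPT}_\ell .$$

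The idea is as follows. We guess the actions of $b$ voters that cut the paths of an optimal tree into short segments. We then group most of the voters into small blocks. A voter of the optimal tree can reach a guessed voter or $\triangledown$, no later than she does in that tree, without passing through any block but her own.

If we give up the satisfaction of a block, every path that enters it can leave along these routes. A random choice of blocks to give up makes the other blocks independent, and retains a constant fraction of the optimum. Each level of recursion thus shrinks the problem by a factor $\Omega(b)$, at a cost that does not depend on $b$.

**Options and Solutions.** An *option* has an owner (a voter), a delegate (a voter or $\triangledown$), a stamp from a totally ordered set, and a nonnegative weight. A set $X$ of options is *supported* if, whenever an option in $X$ has a voter $u$ as its delegate, $X$ contains an option of $u$ with a strictly smaller stamp. A *solution* is a supported set with at most one option per voter, so it forms a tree directed towards $\triangledown$. The *voters of* a solution $T$ are the owners of its options. We write $w_T(S)$ for the weight of the options in $T$ owned by voters in $S$.

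An election is translated into options as follows. Take every edge $e=(v,u)$ with no abstaining endpoint, every $t\in\tau(e)$ that is the left endpoint of some interval of the input, and every $i\in[n]$. Create an option with owner $v$, delegate $u$, weight $w(e)$ and stamp $(t,i)$. Stamps are compared lexicographically.

A resolution becomes a solution if we round each round down to the nearest left endpoint and let $i$ be the depth of the owner. Conversely, a solution becomes a resolution once any missing casting voters are added. Satisfaction and loss are preserved, so we work with solutions from now on.

Unions of supported sets are supported. The largest supported set is found by scanning the options in order of stamp. For a supported set $X$, let $\langle X\rangle$ keep one earliest option of each owner. Then **$\langle X\rangle$ is a solution with the same owners as $X$**. This is the earliest-arrival argument of [17], and it is where retrospective trust is needed.

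A *chain* of a voter is a sequence of options with strictly decreasing stamps that starts with one of her options. The delegate of each option owns the next one, and the last delegate is $\triangledown$. The chain *visits* the owners of its options, and repeated visits are allowed.

**Subinstances and Pins.** A *subinstance* $I$ consists of a set of options, a set $K$ of *active* voters and a set $M$ of *required* options. Only options of active voters may have positive weight. The owner of a required option is inactive and owns no other option. A solution is *feasible* if it contains $M$, and $\mathrm{opt}(I)$ is the largest weight of a feasible solution.

A *pin set* is a set $P\supseteq M$ of options with distinct owners, where the owners of $P\setminus M$ are active. The owners of $P$ are *pinned*. To *release* an option is to change its delegate to $\triangledown$. We obtain $I^P$ by deleting all other options of pinned voters and releasing $P$. A chain of $I^P$ ends as soon as it visits a pinned voter.

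**Layouts.** We use a standard fact. In a rooted forest with nonnegative vertex masses of total at most 1, one can remove at most $1/\theta$ vertices so that every remaining component has mass at most $\theta$. To do so, repeatedly take a deepest vertex whose subtree has mass above $\theta$, and discard that subtree. We call the chosen vertices a *$\theta$-cut*.

---

**Procedure 1.** Listing layouts of a subinstance $I$ with $k=|K|\ge1$.

Start with $y(v)=1$ for all $v\in K$. Repeat the following $1+\lfloor6\log k\rfloor$ times, exploring all branches.

1. Give each $v\in K$ the mass $\mu(v)=\frac1{2k}+\frac{y(v)}{2y(K)}$, and every other voter mass zero.
2. **Branch** over all pin sets $P$ with $|P\setminus M|\le b$.
3. Call a chain of $I^P$ *light* if the unpinned voters it visits have total mass at most $1/b$, counted with multiplicity. For each voter $v$ with a light chain, let $R_v$ be one with the smallest first stamp. Let $F$ be the tree formed by the first options of these chains.
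4. Remove $\triangledown$ and the pinned voters from $F$. Compute a $(16/b)$-cut $Q$ of this forest and remove it too.
5. Let $H$ be the set of unpinned active voters visited by the chains $R_v$ with $v\in Q$.
6. From each remaining component, take the set of active voters outside $H$. Merge the nonempty sets greedily into *blocks*, closing a block once its mass exceeds $16/b$.
7. **Output** the *layout* consisting of $P$, $H$ and the blocks $B_1,B_2,\dots$
8. **Branch** over all sets $U$ that are the union of $H$ and some blocks, and double $y$ on $U$.

---

Fix a layout and a feasible solution $T\supseteq P$. The *trace* of a voter $x$ of $T$ lists $x$ and then her ancestors in $T$, stopping just before the first pinned proper ancestor or $\triangledown$. The first two distinct blocks on the trace, as far as they exist, are her *leading blocks*. The *load* of a block is the number of pinned voters for whom it is leading. A block is *overloaded* if its load exceeds $2^{11}$.

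A layout *fits* a feasible solution $T$ if the following hold.

- **(F1)** $P\subseteq T$, and every unpinned active voter of $T$ lies in $H$ or in a block.
- **(F2)** Every voter in $H$ has a chain in $I^P$ that visits no block. Every voter of $T$ in a block has an *escape chain*: a chain in $I^P$ that visits no other block, and whose first stamp is at most her stamp in $T$.
- **(F3)** $w(P)+\sum_i w_T(B_i)\ge w(T)/2$, where the sum is over the blocks that are not overloaded.

**Lemma 1.** *Let $b\ge2^{14}$. Procedure 1 runs in time $(Nb)^{O(b\log n)}$. Every layout has at most $b/2$ blocks. They are disjoint, and each has at most $64k/b$ voters. If $|M|\le b$, then every feasible solution is fitted by some layout.*

**Splitting a Subinstance.** A *split* of a layout selects a set $J$ of block indices. It also partitions $P$ into possibly empty sets $P_0$ and $P_i$, $i\in J$, with $|P_i|\le b$ for $i\in J$. Put $B_0=\emptyset$. For $i\in J\cup\{0\}$, we obtain the subinstance $I_i$ from $I$ as follows:

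- delete the options owned by voters in the blocks $B_j$ with $j\in J\setminus\{i\}$;
- delete the options of pinned voters that are not in $P$;
- release $P\setminus P_i$ and make $P_i$ the required set;
- make $B_i$ the active set, and set the weights of all other voters' options to zero.

Thus $I_i$ is responsible for the pins in $P_i$ and takes the others for granted.

---

**Procedure 2.** Approximating a subinstance $I$, with parameter $b$.

1. Let $X$ be the largest supported set. **If** $M\not\subseteq X$, report infeasibility. Otherwise, **if** $K=\emptyset$, return $\langle X\rangle$.
2. **For** every layout from Procedure 1 and every split of it:
   - (a) Solve each $I_i$ recursively, obtaining $T_i$. Skip the split if some $I_i$ is infeasible.
   - (b) Let $Y$ consist of $P$ and all options of unpinned voters in the solutions $T_i$, read as options of $I$. Record $\langle Y\rangle$.
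3. **Return** a recorded solution of largest weight.

---

**Lemma 2.** *Let $b\ge2^{14}$ and $r\ge0$ be integers, and let $I$ be a feasible subinstance with $|M|\le b$ and $|K|<b^{r/2}$. Procedure 2 returns a feasible solution of weight at least $2^{-15r}\mathrm{opt}(I)$, in time $(Nb)^{O((r+1)b\log n)}$.*

**Limiting the Loss.** Lemma 2 already approximates $\mathrm{OPT}_n$. To control the loss, we first shrink the active set to at most $\lambda$ voters, while giving the other voters of the optimal tree chains that avoid it.

Let $P$ be a set of options of the election with distinct owners, and let $K$ be a set of other voters. In the subinstance $I(P,K)$, the owners of $P$ lose their other options, $P$ is required, $K$ is active, and the weights of all other voters' options are zero. Its *released version* releases $P$ and requires nothing.

---

**Procedure 3.** A time-conscious and confluent rule, with parameters $b,\ell,\lambda$.

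1. Set $r=\lfloor2\log n/\log b\rfloor+1$, $\theta=(\lambda/n)^{1/r}/128$ and $(P,K)=(\emptyset,V)$.
2. **Repeat** $r$ times, stopping early if $K=\emptyset$:
   - (a) Run Procedure 1 on the released version of $I(P,K)$.
   - (b) **Branch** over its layouts and over all choices of at most $\lceil\theta b\rceil$ blocks. Add the layout's pins to $P$, and replace $K$ by the union of the chosen blocks.
3. In every branch where $I(P,K)$ is feasible:
   - (a) Run Procedure 2 on $I(P,K)$ with parameter $rb$, obtaining $T'$.
   - (b) Delete from $I(P,K)$ the options of active voters that are not in $T'$. Record $\langle X\rangle$, with the original weights, where $X$ is the largest supported set of what remains.
4. **Return** the best recorded resolution of loss at most $\ell+\lambda$.

---

Combining Theorems 1 and 2 gives the bounds announced in the introduction.

**Theorem 3.** *Consider elections of retrospective trust that have a resolution of loss zero.*

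*(a) There is a rule with running time $N^{O(\log^4n)}$, loss at most $n^{1-1/\log\log n}$ and ratio $n^{O(1/\log\log n)}$. Under ETH, no quasi-polynomial-time rule has ratio $n^{o(1/\log\log n)}$, whatever its loss.*

*(b) Fix $0<\eta\le1$ and a budget with $\log^5n\le\beta(n)\le n^c$ for large $n$. For $N=n^{O(1)}$, there is a rule with running time $2^{O(\beta(n))}$, loss at most $\eta n$ and ratio $(2/\eta)\,n^{330/\log\beta(n)}$. Under ETH, no rule with this running time has ratio $n^{c/\log\beta(n)}$, whatever its loss.*

*Proof.* Elections with boundedly many voters are solved by exhaustive search. Otherwise we apply Theorem 2 with $\ell=0$. For (a), take $b=\lceil\log n\rceil$ and $\lambda=\lfloor n^{1-1/\log\log n}\rfloor$. For (b), take $b=\lceil\beta(n)^{1/5}\rceil$ and $\lambda=\lfloor\eta n\rfloor$. The lower bounds follow from Theorem 1(c), applied in (a) to the budgets $\lceil\log^Cn\rceil$ for all constants $C\ge1$. ∎

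## 4 Conclusions

Under retrospective trust, time-consciousness and confluence are compatible with a subpolynomial approximation of the electorate's satisfaction. The price is quasi-polynomial time and a vanishing fraction of the votes. Under ETH some votes must be lost, and the ratio is optimal up to the constant in its exponent.

The main open question is whether a ratio $n^{o(1)}$, or even $n^\varepsilon$ for every fixed $\varepsilon>0$, is attainable in polynomial time. Our algorithm does not achieve this even for constant $b$, because it guesses pins at logarithmically many levels. It would also be interesting to know which further axioms for delegation rules, such as those of [3], can be met together with a subpolynomial ratio.

# Technical Appendix

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 1

Let $\varphi=|E(\Gamma)|+\alpha(\Gamma)$, where $\alpha$ is the independence number. Call a member *content* if she uses her edge of round $d+1$. There are at most $W$ delegating voters, so a resolution with $h$ content members has satisfaction between $Wh$ and $W(h+1)$. We show that a resolution of loss zero exists and that
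$$W\varphi^d\le\mathrm{OPT}_0\le\mathrm{OPT}_n\le2W\varphi^d. \tag{1}$$

**A good resolution.** Let $S$ be a maximum independent set. A member with no letter in $V(\Gamma)\setminus S$ delegates to her gate in round $d+1$. Any other member uses her edge of round $j$, where $j$ is the first position holding such a letter. All members who share her first $j$ letters do the same, so they form a path in round $j$ to the gate of that prefix.

The gate $g_\emptyset$ votes in round 1. A gate $g_{sv}$ delegates to $g_s$ in round $|s|+1$. In the same round, a gate $g_{se}$ delegates to the last member of $Z_{su}$, for an endpoint $u\notin S$ of $e$. That member uses a round at most $|s|+1$.

Rounds never increase along these edges, so a cycle would have to stay within one round. The approvals of a single round are acyclic. We thus have a resolution of loss zero with $\varphi^d$ content members.

**No resolution is much better.** Fix any resolution $T$, and let $h(s)$ count the content members in $Z_s$. In the rounds up to $|s|$, a member of $Z_s$ other than the first approves nobody but her predecessor. This gives the following.

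> $(\ast)$ If a member of $Z_s$ belongs to $T$ with a round at most $|s|$, then so do all earlier members of $Z_s$. Neither she nor any of them is content.

Let $|s|=j-1<d$, and let $e=\{u,v\}$ be an edge with $h(su)>0$ and $h(sv)>0$. We claim that $h(se)=0$.

By $(\ast)$ for $su$ and $sv$, the last members of $Z_{su}$ and $Z_{sv}$ do not belong to $T$ with a round at most $j$. Hence $g_{se}\notin T$. Since $Z_{su}$ precedes $Z_{se}$, $(\ast)$ for $s$ shows that no member of $Z_{se}$ uses a round at most $j-1$. In round $j$ these members approve nobody.

Now consider $Z_{se}$ together with all gates whose word has prefix $se$. Apart from $g_{se}$, these gates approve nobody up to round $j$. After round $j$, voters in this set approve only one another and abstainers. So no edge of $T$ leaves the set, and none of its voters belongs to $T$. This proves the claim.

Consequently, the letters $i$ with $h(si)>0$ consist of a vertex set $X$ and some edges not contained in $X$. If $X$ spans $e(X)$ edges, then $|X|-e(X)\le\alpha(\Gamma)$. There are therefore at most $\varphi$ such letters. By induction $h(\emptyset)\le\varphi^d$, and (1) follows.

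**The gap.** We use the following consequence of the PCP theorem [1, 22]. There are constants $\Delta$ and $0<a'<a$, and a polynomial-time reduction from 3-SAT to graphs $\Gamma$ of maximum degree at most $\Delta$, such that satisfiable formulas give $\alpha(\Gamma)\ge a|V(\Gamma)|$ and unsatisfiable ones give $\alpha(\Gamma)\le a'|V(\Gamma)|$.

Put $z=|E(\Gamma)|+a'|V(\Gamma)|$. Since the degree is bounded, there is a constant $0<\gamma\le1$ such that $\varphi\ge2^\gamma z$ in the first case, while $\varphi\le z$ in the second. For a formula with $m$ clauses and $m$ large, we may assume $m\le q\le m^\kappa$ for a constant $\kappa\ge1$, taking disjoint copies of $\Gamma$ if necessary.

By (1), a rule with
$$\log\rho(n)<\gamma d-1 \tag{2}$$
returns satisfaction above $2Wz^d$ exactly when the formula is satisfiable. The election is built in time polynomial in $n$.

For (a), let $d$ be a large enough constant.

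For (b), let $d=\lceil\log^{1/\varepsilon}q\rceil$. Then $n$ is quasi-polynomial in $m$, and $\log^{1-\varepsilon}n=O(d^{1-\varepsilon^2})$. So (2) holds for large $m$.

For (c), let $c=\gamma/(16\kappa)$, and let $d$ be the largest integer with $\beta(6q^d)\le\sqrt m$. For large $m$ it exists and is at least 1, because $\beta$ is unbounded and $\beta(6q)\le(6q)^c\le\sqrt m$. With $n=6q^d$, maximality gives
$$\beta(n)^2\ge\beta(n^2)\ge\beta(nq)>\sqrt m .$$
Also $n\le m^{2\kappa d}$. Therefore
$$\log\rho(n)=\frac{c\log n}{\log\beta(n)}<8c\kappa d=\frac{\gamma d}{2}.$$
Moreover, $m^{1/4}<\beta(n)\le n^c\le m^{2c\kappa d}$ gives $\gamma d/2>1$, so (2) holds. As $\log n\le\beta(n)\le\sqrt m$, the whole computation takes time $2^{O(\sqrt m)}$. This contradicts ETH. ∎

### A.2 Proof of Lemma 1

**The procedure is well defined.** By scanning the options in order of stamp, we can compute for each option the least mass of a chain that starts with it. This yields the chains $R_v$ in polynomial time.

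A suffix of a light chain is light. So if the first option of $R_v$ has a voter $u$ as its delegate, then $R_u$ exists and has a smaller first stamp. Hence $F$ is a solution of $I^P$, and in particular a tree.

**Sizes and running time.** Since $|Q|\le b/16$, we have $\mu(H)\le1/16$. Every set merged in line 6 has mass at most $16/b$, so every block has mass at most $32/b$. All blocks but possibly one have mass above $16/b$, so there are at most $b/16+1\le b/2$ of them. An active voter has mass at least $1/(2k)$, so a block has at most $64k/b$ voters.

Each iteration has $N^{O(b)}2^b$ branches, which gives the running time.

**Properties (F1) and (F2).** Fix a feasible solution $T$ and any $y$. Form a forest on the active voters of $T$, joining each to her nearest active proper ancestor. Let $P$ consist of $M$ and the options in $T$ of the voters in a $(1/b)$-cut of this forest. This pin set is among those tried in line 2.

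Start at an unpinned voter $v$ of $T$ and follow $T$ up to the first pinned voter or $\triangledown$. This gives a chain of $I^P$. Its unpinned active voters lie in one component of the cut forest, so it is light. Thus $R_v$ exists, and its first stamp is at most the stamp of $v$ in $T$. In particular $v$ belongs to $F$. Every unpinned active voter of $F$ lies in $H$ or in a block, which proves (F1).

A voter in $H$ is visited by $R_u$ for some $u\in Q$. The corresponding suffix of $R_u$ visits no block.

For a voter $v$ of $T$ in a block, follow $F$ from $v$. If a voter $u\in Q$ is reached, continue with $R_u$, whose first option is the option of $u$ in $F$. Every unpinned active voter on this chain lies in $H$ or in the component of $v$. So the chain visits no other block. Its first stamp is that of $R_v$, which proves (F2).

**Property (F3).** Follow the branch that, in every iteration, chooses $P$ as above and lets $U$ be the union of $H$ and the overloaded blocks. Since $|P|\le2b$, the loads sum to at most $4b$. Hence at most $b/512$ blocks are overloaded, and
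$$\mu(U)\le\frac1{16}+\frac b{512}\cdot\frac{32}b=\frac18 .$$
It follows that $y(U)\le y(K)/4$. Each iteration therefore multiplies $y(K)$ by at most $5/4<2^{1/3}$.

By (F1), the left side of (F3) equals $w(T)-w_T(U)$. Suppose that (F3) fails in all $j=1+\lfloor6\log k\rfloor$ iterations. Then $w_T(U)>w(T)/2$ in each of them. Averaging over the voters according to their weights in $T$, some voter $v$ lies in more than $j/2$ of the sets $U$. At the end,
$$2^{j/2}<y(v)\le y(K)\le k\,2^{j/3}.$$
This gives $j<6\log k$, a contradiction. ∎

### A.3 Proof of Lemma 2

Line 1 decides feasibility correctly, because the owner of a required option has no other option. It also solves every subinstance with no active voters, whatever the size of $M$. This covers the case $r=0$ and all subinstances $I_0$. We now assume $K\ne\emptyset$ and use induction on $r$.

**Solutions of the parts can be combined.** Take any split and feasible solutions $T_i$ of its subinstances. Every option of $Y$ occurs, with its delegate unchanged, in some $T_i$. For an option of $P$, this is because it is required in one of the subinstances.

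If that delegate is a voter $u$, then $T_i$ contains an option of $u$ with a smaller stamp. The set $Y$ contains this option too, in unreleased form if $u$ is pinned. So $Y$ is supported. In particular, the strictly decreasing stamps rule out circular reliance among the subinstances.

A pinned voter has exactly one option in $Y$. A voter in $B_i$, for $i\in J$, has only her option from $T_i$, if any, since her options are deleted in the other subinstances. Hence $\langle Y\rangle$ contains $P\supseteq M$, and
$$w(\langle Y\rangle)\ge w(P)+\sum_{i\in J}w_{T_i}(B_i). \tag{3}$$

**Choosing the split.** Let $T$ be optimal for $I$, and take a layout that fits it. Call two blocks *linked* if they are the two leading blocks of some pinned voter. A block that is not overloaded is linked to at most $2^{11}$ others.

Mark each block that is not overloaded independently with probability $p=2^{-13}$. Let $J$ index the marked blocks that are linked to no marked block, and call these blocks *selected*. A voter of $T$ is *retained* if she lies in a selected block and her second leading block, if there is one, is not selected.

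Consider a voter of $T$ in a block that is not overloaded. She is retained whenever her block is marked and none of at most $2^{11}+1$ specified other blocks is marked. This has probability at least $p(1-(2^{11}+1)p)\ge2^{-14}$. By (F3), we can fix $J$ so that the set $S$ of retained voters satisfies
$$w(P)+w_T(S)\ge2^{-15}\,\mathrm{opt}(I). \tag{4}$$

Put a pin in $P_i$ if its owner's first leading block is the selected block $B_i$. Put all other pins in $P_0$. For $i\in J$ we have $|P_i|\le2^{11}\le b$, so this is a split.

**The parts have good solutions.** We claim that each $I_i$, for $i\in J\cup\{0\}$, is feasible, and that
$$\mathrm{opt}(I_i)\ge w_T(S\cap B_i). \tag{5}$$

For each voter $x$ who lies in $S\cap B_i$ or owns an option of $P_i$, we build a sequence of options by following $T$ along her trace.

- If the trace meets an unselected block, we switch to the escape chain of the first voter in such a block. By (F2), the stamps continue to decrease strictly.
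- Otherwise we follow the whole trace. If it stops before a pinned voter, we append that voter's option.

Let $X_i$ be the union of these sequences, where the option of a pinned voter is read as it appears in $I_i$.

*The sequences use no selected block other than $B_i$.* Escape chains of voters in unselected blocks visit no selected block, so we only need to examine the part that follows $T$. If $i=0$, the first leading block of $x$ is absent or unselected, and this part meets no block. If $i\in J$, the first leading block is $B_i$, and the second is absent or unselected. For a retained voter this holds by definition. For a pinned voter it holds because linked blocks are never both selected. So this part meets only $B_i$. It follows that $X_i$ consists of options of $I_i$, and that those owned by voters in $B_i$ all come from $T$.

*The set $X_i$ is supported.* An option that is not last in its sequence is followed by an option of its delegate with a smaller stamp. A last option either has delegate $\triangledown$ in $I_i$, or is an option of $P_i$ whose delegate is a voter. In the latter case it is also the first option of its owner's own sequence, and it is supported there.

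Thus $\langle X_i\rangle$ is a solution of $I_i$. It contains $P_i$ and the options in $T$ of all voters in $S\cap B_i$. This proves (5).

**Ratio and running time.** For $i\in J$, the subinstance $I_i$ has at most $b$ required options. Its number of active voters is at most
$$64|K|/b\le|K|/\sqrt b<b^{(r-1)/2}.$$
By induction and (3)–(5), the procedure returns weight at least
$$w(P)+2^{-15(r-1)}w_T(S)\ge2^{-15r}\,\mathrm{opt}(I).$$

Each layout has $b^{O(b)}$ splits, and each split leads to at most $b$ recursive calls. The recursion has depth at most $r$, so Lemma 1 gives the running time. ∎

### A.4 Proof of Theorem 2

The choice of $r$, together with $b\le n$, gives $b^{r/2}>n$ and $r\le3\log n/\log b$. Hence
$$\theta b\ge\frac{b\,n^{-1/r}}{128}\ge\frac{\sqrt b}{128}\ge1,$$
and so $\lceil\theta b\rceil\le2\theta b$. By Lemma 1, each iteration of line 2 multiplies $|K|$ by at most $128\theta=(\lambda/n)^{1/r}$. Every branch therefore ends with $|K|\le\lambda$ and $|P|\le rb$.

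Let $T$ be a solution of loss at most $\ell$ and weight $\mathrm{OPT}_\ell$. We show that some branch has the following properties after $j$ iterations.

1. $P\subseteq T$.
2. $w(P)+w_T(K)\ge\theta^jw(T)$, with the original weights.
3. Every voter of $T$ outside $K$ has a chain, in the released version of $I(P,K)$, that visits no voter of $K$.

They hold for $j=0$, and they persist once $K=\emptyset$. Otherwise, $T$ with $P$ released is a solution of the released version of $I(P,K)$, of weight $w_T(K)$. Choose a layout that fits it, with pin set $P'$. Let $K'$ be the union of the $\lceil\theta b\rceil$ blocks with the largest values $w_T(B_i)$, or of all blocks if there are fewer.

Property 1 follows from (F1).

There are at most $b/2$ blocks and $2\theta\le1$. So $K'$ carries at least a $2\theta$ fraction of the blocks' total weight. By (F3),
$$w(P')+w_T(K')\ge\theta\,w_T(K),$$
which gives property 2.

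For property 3, note that the old chains avoid $K$. They are therefore unaffected by the new pins, and they avoid $K'\subseteq K$. By (F1), a voter of $T$ in $K\setminus K'$ is newly pinned, or lies in $H$, or lies in a block that was not chosen. In the first case her released option is the desired chain. In the other two cases (F2) supplies one.

At the end of this branch, $T$ is feasible for $I(P,K)$. By Lemma 2 with parameter $rb$, the solution $T'$ contains $P$ and satisfies
$$w_{T'}(K)\ge2^{-15r}w_T(K).$$

Add to $T'$ all the chains from property 3, with their released options restored. This set is supported because $P\subseteq T'$. None of its options is deleted in line 3(b), so it is contained in $X$.

Therefore $\langle X\rangle$ contains every voter of $T$ outside $K$, and its loss is at most $\ell+\lambda$. It also contains $P$ and the options of active voters in $T'$, since their owners have no other options left. Its satisfaction is at least
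$$w(P)+2^{-15r}w_T(K)\ \ge\ 2^{-15r}\theta^r\,w(T)\ =\ \frac\lambda n\,2^{-22r}\,\mathrm{OPT}_\ell\ \ge\ \frac\lambda n\,n^{-66/\log b}\,\mathrm{OPT}_\ell .$$

Finally, line 2 creates $N^{O(rb\log n)}$ branches, and Procedure 2 takes time $N^{O(r^2b\log n)}$ in each. Since $r\le\log n$, the total is $N^{O(b\log^3n)}$. ∎
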